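# Averaging over Neighbor Orderings: Universality at Depth Θ(√log n) When Every Vertex Is Near an Irregularity

Claude

*Autonomous unpublished manuscript*

## Abstract

Janossy pooling is applied to graphs by letting each vertex read its neighbors in random order and averaging the network's output over forward passes. We determine, up to constant factors, the depth at which this average can represent every graph function. Consider connected graphs with at most $n$ vertices and features in a finite alphabet. Suppose every vertex is within distance $R$, where $1\le R\le n$, of a vertex with two neighbors that differ in degree or feature. With layers of unrestricted size and a global readout, depth $\Theta(R+\sqrt{\log n})$ is necessary and sufficient. If only $N$ passes are averaged, the depth needed for mean squared error $1/4$ on all $[-1,1]$-valued targets is

$$\Theta\Big(R+\sqrt{\log n}+\log^+\frac{n}{\log 2N}\Big).$$

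The upper bound holds even where a single pass almost never reveals the graph: the network cancels its own reconstruction errors in expectation. The average also remains universal, at depth $O(n)$, when each vertex draws one ordering and reuses it in every layer.

## 1 Introduction

Each layer of a graph neural network pools the states of a vertex's neighbors. If the pooling is permutation-invariant, the network is no more expressive than the one-dimensional Weisfeiler–Leman (WL) test (Xu et al., 2019; Morris et al., 2019). This includes exact Janossy pooling (Murphy et al., 2019a), which averages a permutation-sensitive function $\vec f$ over all orderings of the neighbors.

Exact averaging is too expensive, so Murphy et al. sample orderings, as GraphSAGE does with its LSTM aggregator (Hamilton et al., 2017). Their training procedure, $\pi$-SGD, uses one sample. At test time they average the output $Y(G)$ of several passes, which estimates

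$$\overline{\overline y}(G)=\mathbb E\,Y(G). \tag{1}$$

This is an exact graph invariant, but the expectation now lies outside the whole network. Murphy et al. ask how the sampled and exact objectives relate, and they measure experimentally what additional test-time passes gain. We study the corresponding questions about expressive power. Which functions can equation 1 represent, at what depth, and with how many passes?

A vertex that can tell two of its neighbors apart can use their order as a coin. Enough coins make an identifier, and identifiers give universality (Abboud et al., 2021). That approach needs about $\log n$ layers of coins. It also asks for more than equation 1 requires, since an average can be correct even if no pass identifies the graph.

**Contributions.** We work with graph-level outputs, finite feature alphabets and layers of unrestricted size. The graphs are connected, have at most $n$ vertices, and have *seed radius* at most $R$, the distance described in the abstract. Throughout, $\log$ has base 2 and $\log^+=\max(0,\log)$.

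(a) Every function of such graphs equals $\overline{\overline y}$ for a network of depth $R+O(\sqrt{\log n})$. This order is optimal for $1\le R\le n$ (Theorems 2.1 and 2.2).

(b) We determine the trade-off between depth and the number of averaged passes, up to constant factors in the depth (Corollary 2.1).

(c) One ordering per vertex, reused in all layers, gives universality of the average at depth $6n$. In that model some targets force variance $e^{\Omega(n)}$ at every depth (Theorem 2.3).

These results concern representation. We do not bound the number of parameters or claim that training finds them.

## 2 Janossy Averaging on Graphs

Graphs are finite, simple and connected, have at least two vertices, and are considered up to isomorphism. Each vertex has a feature $x_v$ in a fixed finite alphabet, which may have one letter. The *type* of $v$ is $(x_v,\deg v)$.

**Definition 2.1 (Sampled Janossy network).** A network of depth $T$ computes

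$$h_v^0=f_0(x_v,\deg v),\qquad h_v^t=\vec f_t\big(h_v^{t-1};h_{u_1}^{t-1},\dots,h_{u_d}^{t-1}\big),\qquad Y(G)=\rho\Big(\sum_v h_v^T\Big).$$

Here $u_1,\dots,u_d$ are the neighbors of $v$ in uniformly random order, drawn independently for each $v$ and $t$. The states are real vectors, and $f_0,\vec f_t,\rho$ are arbitrary deterministic functions. ◊

Each state is computed once per pass, so all neighbors of a vertex receive the same state. Our constructions depend on this sharing.

The *view* of $v$ at depth $0$ is its type. Its view at depth $t$ is its previous view together with the ordered list of its neighbors' previous views. The *observation* $O_T(G)$ is the multiset of depth-$T$ views.

**Remark 2.1 (Recurrent networks suffice).** Every output is a function of $O_T(G)$. Conversely, on graphs with at most $n$ vertices, every real function of $O_T(G)$ is an output. Encode the finitely many views as integers $1,\dots,K-1$. The recurrence $z\leftarrow z/K+h$, started at $0$, is injective on sequences of these integers, and a ReLU network can interpolate the resulting finite update table. Encoding the final views as powers of $n+1$ makes their sum injective. We therefore describe networks as local algorithms.

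### 2.1 The Obstruction of Regularity

**Definition 2.2 (Seeds).** A *seed* is a vertex with two neighbors of different types. The class $\mathcal G(n,R)$ consists of the graphs with at most $n$ vertices in which every vertex is within distance $R$ of a seed. The least such $R$ is the *seed radius*. ◊

If a graph has a seed, its seed radius is at most its diameter. The remaining graphs are easy to describe, and sampling does nothing on them.

**Proposition 2.1.** *A graph without seeds either has a single type or is bipartite with a single type on each side. On such graphs, every network's output is deterministic and depends only on the multiset of types.*

*Proof.* Along any walk, vertices two steps apart have the same type. Connectivity gives the first assertion. By induction, all neighbors of a vertex have the same view, and this view is determined by the one or two types present. ∎

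For example, no network separates $K_{3,3}$ from the triangular prism when features are constant.

### 2.2 Universality through Permutation Sampling

Our main result shows that the absence of seeds is the only obstruction. All remaining proofs are in Appendix A.

**Theorem 2.1.** *Let $n\ge3$, $R\ge0$ and $b\ge\sqrt{\log n}$ be integers. For every $F:\mathcal G(n,R)\to[-1,1]$ there is a network of depth $R+52b$ such that, for all $G\in\mathcal G(n,R)$,*

$$\mathbb E\,Y(G)=F(G),\qquad \operatorname{Var}Y(G)\le \exp(n2^{-b})-1.$$

The square root arises as follows. In $O(b)$ layers, a vertex of degree above $2^b$ collects about $b^2$ random bits. So does a connected set of $b$ non-leaf vertices. Thus high-degree vertices can be identified, as can the large components left after deleting them and the leaves.

The small components have too few bits, and a pass may mistake one of them for several copies of a smaller graph. These mistakes are independent across components. Their expected effect is a triangular substitution in a polynomial ring, which the readout inverts.

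The next theorem gives the matching lower bounds.

**Theorem 2.2.** *There is $c>0$ such that the following hold for all sufficiently large $n$ and all $R\ge1$, even with constant features.*

*(a) If $T\le c\sqrt{\log n}$, there is $F:\mathcal G(n,1)\to\{-1,1\}$ such that no depth-$T$ network has $F(G)\,\mathbb EY(G)>0$ for all $G\in\mathcal G(n,1)$.*

*(b) If $T\le\min\{R,\lfloor(n-8)/6\rfloor\}$, two non-isomorphic graphs in $\mathcal G(n,R)$ have the same law of $O_T$.*

*(c) Put $m=\lfloor(n-4)/20\rfloor$. There are non-isomorphic, WL-equivalent graphs $G,G'\in\mathcal G(n,1)$ of maximum degree 8 such that, for every $T$,*

$$d_{\rm TV}\big(O_T(G),O_T(G')\big)\le\exp(-m\,6^{-6T}).$$

Let $P,P'$ be the two laws in (c). Applying Cauchy–Schwarz with the measure $|P-P'|\le P+P'$ gives

$$(\mathbb E_PY-\mathbb E_{P'}Y)^2\le 2\,d_{\rm TV}(P,P')\,\big(\mathbb E_PY^2+\mathbb E_{P'}Y^2\big). \tag{2}$$

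A network with means $1$ and $-1$ on this pair therefore has variance at least $\exp(m6^{-6T})-1$ on one of them. Let $\mathcal V$ be the least variance bound achievable at depth $T$ by unbiased networks for all $[-1,1]$-valued targets on $\mathcal G(n,R)$. For large $n$, $R\ge1$ and $T\ge2R+104\lceil\sqrt{\log n}\rceil$, the two theorems give

$$\ln(1+\mathcal V)=n\,2^{-\Theta(T)}.$$

**Inference.** Let $T^*(n,R,N)$ be the least depth at which, for every $F:\mathcal G(n,R)\to[-1,1]$, some network's average over $N$ independent passes has mean squared error at most $1/4$ on every graph in the class.

**Corollary 2.1.** *For large $n$, uniformly in $1\le R\le n$ and $N\ge1$,*

$$T^*(n,R,N)=\Theta\Big(R+\sqrt{\log n}+\log^+\frac n{\log 2N}\Big).$$

*Proof.* For the upper bound, apply Theorem 2.1 with the least admissible $b$ such that $n2^{-b}\le\ln(1+N/4)$.

Conversely, mean squared error at most $1/4$ implies bias at most $1/2$ and $\operatorname{Var}Y\le N/4$. Theorem 2.2(a,b) then gives $T=\Omega(R+\sqrt{\log n})$. Label the pair in (c) by $\pm1$. The means differ by at least 1 and the second moments are at most $(N+9)/4$. Equation 2 yields $m6^{-6T}\le\ln(N+9)$, which gives the last term. ∎

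For bounded $R$, the required depth stays at $\Theta(\log n)$ for as many as $\exp(n^{0.99})$ passes. It reaches $\Theta(\sqrt{\log n})$ with $\exp(n/2^{\sqrt{\log n}})$ passes, and further averaging does not improve its order.

**Remark 2.2 (The two objectives).** For one pooling layer with a convex loss and identity $\rho$, Murphy et al. observe that the $\pi$-SGD objective bounds the exact objective from above. With stacked layers, the optimal values can lie in the opposite order. Label the pair in Theorem 2.2(c) by $\pm1$. Every network with exact pooling in each layer has average squared loss at least 1. By Theorem 2.1, the $\pi$-SGD objective can be made at most $\exp(n2^{-b})-1$, which tends to zero with depth.

### 2.3 Universality through a Single Stored Ordering

An implementation may shuffle each adjacency list once per pass and reuse it in all layers. Call this the *stored-order model*. The shuffles are still independent across vertices. A vertex of bounded degree now has only boundedly many random bits of its own, however deep the network is.

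**Theorem 2.3.** *In the stored-order model, every real function on the graphs with at most $n$ vertices and at least one seed equals $\mathbb EY$ for a network of depth $6n$. For the pair in Theorem 2.2(c), the observations in this model have total variation distance at most $\exp(-m6^{-6})$ at every depth.*

The proof does not assign unique identifiers. It uses the orderings to encode a spanning tree in which every other edge leads to an ancestor.

## 3 A Worked Example

Join a central vertex to six others, and let those six form either a hexagon or two triangles. The two graphs are WL-equivalent.

In the first layer, each outer vertex sets $\xi_v$ to $1$, $0$ or $-1$ according to whether it reads the center first, second or third. The center sets $\xi=0$. The outer variables are independent and symmetric, with variance $2/3$. In the second layer, $v$ computes $\xi_v\sum_{u\sim v}\xi_u$. These states sum to $2S$, where $S=\sum_{uv\in E}\xi_u\xi_v$.

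Take $Y=S^3$. A triple of edges has nonzero expectation only if it forms a triangle of outer vertices. Hence $\mathbb EY=0$ for the hexagon, and $\mathbb EY=2\cdot3!\cdot(2/3)^3=32/9$ for the two triangles.

## 4 Related Work

**Identifiers and Random Features.** Relational pooling (Murphy et al., 2019b) and random initialization (Sato et al., 2021; Abboud et al., 2021) strengthen message passing by adding labels to the input. They also apply to regular graphs. Kanatsoulis and Ribeiro (2024) count substructures through moments of random inputs, which is the idea used in Section 3. DropGNN (Papp et al., 2021) combines runs with randomly deleted vertices.

**Expected Outputs and Repeated Trials.** The closest work is Nerem et al. (2026), who study expected outputs of networks with $q$ random vertex colors. They show that some pairs of graphs require $\exp(\Omega(n/q^{10}))$ trials, by attaching hexagons and pairs of triangles to the parity gadgets of Cai, Fürer and Immerman (1992). Theorem 2.2(c) is a version of that construction for orderings. They also form identifiers from colors along paths. We know of no earlier upper bound for all targets of the kind in Theorem 2.1, or of a $\sqrt{\log n}$ depth threshold for expected outputs.

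**Permutation-Sensitive Aggregation.** Huang et al. (2022) show that recurrent aggregators can count triangles when vertices are distinguishable. In distributed computing, Hella et al. (2015) show that ordering incoming broadcasts adds no power if the algorithm must be correct for every ordering.

**Sources of the Techniques.** Covering maps as the obstruction to anonymous computation go back to Angluin (1980). Emek et al. (2014) relate randomization in anonymous networks to distance-two colorings. Extracting coins from a random schedule is familiar in population protocols (Alistarh et al., 2017), and assembling a graph from distinct labeled neighborhoods is studied by Mossel and Ross (2019). The triangularity arguments follow the pattern of Lovász (1967). The trees in Theorem 2.3 are the classical depth-first search trees.

## 5 Conclusions

Averaging a sampled Janossy network gives a more expressive model than exact pooling in each layer. It is universal on connected graphs of bounded size that have a seed, and we have found the order of the required depth for every number of passes. In the worst case, the shallowest universal networks need very many passes, while added depth reduces their variance doubly exponentially.

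Three questions remain. A nonlinear function applied after exact averaging escapes the argument for Theorem 2.2(a), and might permit smaller depth. The optimal depth in the stored-order model is unknown. We also do not know whether Theorem 2.3 holds when all adjacency lists are sorted by one random ordering of the vertex set.

## A Proofs of Results

### A.1 Labels from Orderings

We first extract labels that are exactly independent, at the price of a detectable failure.

**Lemma A.1.** *Let $s\ge2$, and let $q(d)\le d^s$ be positive integers. There is a network of depth $R+1+3s$ in which, on every $G\in\mathcal G(n,R)$, each vertex $v$ either fails or obtains a label in $\{1,\dots,q(\deg v)\}$. With probability at least $(1-2^{1-s})^{2n}$, no vertex fails. Conditional on this event, the labels are independent and uniform.*

*Proof.* In $R+1$ layers, each $v$ computes its distance $\delta(v)$ to the seeds. Put $c(v)=(x_v,\deg v,\delta(v))$. Call $v$ *mixed* if $c$ is nonconstant on its neighbors.

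If $v$ is not mixed, all its neighbors are mixed. Indeed, $v$ is not a seed, so one neighbor, and hence every neighbor $u$, has $\delta(u)=\delta(v)-1$. Such a $u$ is either a seed or has a neighbor at distance $\delta(v)-2$ in addition to $v$.

A nonconstant multiset of size $d$ has at least $d$ distinct arrangements, and a uniform ordering makes them equally likely.

*First phase.* For $s$ layers, each vertex records the sequence of $c$-values it reads. Its *tag* is $c(v)$ together with this record. The tags are independent. A mixed vertex of degree $d$ takes each tag value with probability at most $d^{-s}$.

For the analysis, choose two neighbors of each non-mixed vertex of degree at least 2. A mixed vertex of degree $d$ belongs to at most $d$ chosen pairs. Reveal the tags of the mixed vertices one at a time. Each differs from those of its already revealed partners with probability at least $1-d^{1-s}\ge1-2^{1-s}$. So with probability at least $(1-2^{1-s})^n$, every non-leaf has two neighbors with different tags. Any non-leaf without this property fails.

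*Second phase.* For $2s$ layers, each vertex records the sequence of tags it reads. Condition on a first phase without failure. The new records are independent. At a vertex of degree $d\ge2$, the record is uniform on a set of size at least $d^{2s}$, and the vertex knows this set.

The vertex splits the set, by a fixed rule, into $q(d)$ equal parts and a remainder of size less than $q(d)$. It fails on the remainder, which has probability at most $d^{-s}\le2^{-s}$. Otherwise its label is the index of the part. Leaves take label 1.

Conditional on no failure, the labels are independent and uniform for each outcome of the first phase. They remain so after averaging over that phase. ∎

### A.2 Proof of Theorem 2.1

We construct an unbiased network of depth $R+52b$ with variance at most $\exp(n2^{-b})-1$. The hypotheses give $b\ge2$ and $n\le2^{b^2}$. Set

$$D=2^b,\qquad s=16b,\qquad q=2^s,\qquad\gamma=2^{-6b}.$$

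**Step 1: Hubs and pieces.** Call a vertex a *hub* if its degree exceeds $D$, and *light* if its degree lies in $[2,D]$. Let $L$ be the subgraph induced by the light vertices.

Apply Lemma A.1 with $D^s$ labels for hubs and $q$ labels for light vertices. A labeling of $L$ is *proper* if vertices at distance 1 or 2 in $L$ have different labels. Let $\mathcal A$ be the event that no vertex fails, the hub labels are distinct, and the labeling of $L$ is proper. After one more layer, the readout can decide whether $\mathcal A$ holds.

A light vertex has at most $D^2$ other vertices within distance 2 in $L$. Each of $2^{1-s}$, $n/D^s$ and $D^2/q$ is at most $\gamma$. Revealing the labels one at a time gives

$$a(G):=\Pr(\mathcal A)\ge(1-\gamma)^{3n}. \tag{3}$$

Until Step 6, condition on $\mathcal A$ and on the hub labels. The components of $L$ then carry independent, uniform proper labelings.

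The *attribute* of a non-leaf consists of its feature, the multiset of features of its adjacent leaves, and the set of labels of its adjacent hubs. Let $Z$ be the list of hub labels with their attributes. The readout knows $Z$.

A *piece* is an isomorphism class of connected graphs with at most $n$ vertices, maximum degree at most $D$, and an attribute at each vertex. Light labels are not part of a piece. A piece $C$ is *small* if $|C|\le b$, and *large* otherwise.

Introduce a commuting variable $y_C$ for each piece. Give polynomials the norm $\|\cdot\|$ that sums the absolute values of the coefficients. This norm is submultiplicative. Put

$$M_G=\prod_{C\text{ a component of }L}y_C.$$

Given $Z$ and a monomial, we *assemble* a graph by taking the hubs and the indicated copies of pieces, then adding the edges to hubs and the leaves that the attributes specify. Assembling $Z$ and $M_G$ gives $G$.

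**Step 2: Collisions.** Run color refinement on $L$. The color of a vertex at depth 0 is its attribute and label. Its color at depth $j+1$ is its depth-$j$ color together with the multiset of depth-$j$ colors of its neighbors in $L$.

Let $u\ne v$ be light vertices, and suppose the component of $u$ has at least $j\ge1$ vertices. We claim that

$$\Pr(u,v\text{ have the same depth-}j\text{ color})\le(2D^2/q)^{j/2}\le(\gamma/2)^j. \tag{4}$$

Fix a subtree $S$ of $L$ with $j$ vertices, rooted at $u$. If the colors agree, matching colors down the tree gives a homomorphism $\mu:S\to L$ that preserves labels and has $\mu(u)=v$.

This map has no fixed point. If $\mu(w)=w$ and $w'$ is the parent of $w$, then $w'$ and $\mu(w')$ are neighbors of $w$ with the same label, so they coincide. Repeating this would give $\mu(u)=u$.

There are at most $D^j$ homomorphisms with $\mu(u)=v$. Fix one without fixed points. The pairs $\{w,\mu(w)\}$ form a graph on at least $j$ vertices with no isolated vertex. If $\mu$ preserves labels, then as these vertices' labels are revealed in turn, at least $j/2$ of them must equal a specified earlier label. Given any other labels, a light label takes a specified value with probability at most $1/(q-D^2)\le2/q$. A union bound proves (4).

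Say that a component $C$ *folds* if each of its vertices has the same colors, at all depths, as some other vertex of $C$. Fix $u\in C$ and apply (4) with $j=|C|$ to obtain

$$\Pr(C\text{ folds})\le|C|(\gamma/2)^{|C|}\le\gamma^{|C|}. \tag{5}$$

Let $\mathcal X$ be the event that two distinct vertices in large components have the same depth-$b$ color. By (4),

$$\Pr(\mathcal X)\le n^2\gamma^b\le2^{-4b^2}. \tag{6}$$

**Step 3: Decoding one pass.** From now on, "color" means depth-$b$ color. The *star* of a light vertex consists of its color, called the center, and the set of colors of its neighbors in $L$. Each light vertex $v$ computes the set $W(v)$ of stars that occur within distance $b$ in $L$. Call $v$ *narrow* if $|W(v)|\le b$, and *wide* otherwise.

The pass is *valid* if:

1. for each narrow $v$, the stars in $W(v)$ have distinct centers, and $W(u)=W(v)$ for every neighbor $u$ of $v$ in $L$;
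2. the wide vertices have pairwise distinct colors.

In a valid pass, each component is entirely narrow or entirely wide. The stars of the wide vertices determine the wide components exactly.

On a narrow component $C$, the common set $W$ contains all stars of $C$. It describes a connected graph $B$ whose vertices are the centers. By properness, $B$ has no loops and the color map $C\to B$ is bijective on each neighborhood. It is therefore a covering, with all fibers of size $|C|/|B|$, and it preserves labels and attributes. Forgetting labels, we regard $B$ as a small piece. Either $B=C$ as pieces, or $|B|<|C|$ and $C$ folds.

For a valid pass, let $M$ be the monomial with a factor $y_C$ for each wide component and a factor $y_B^{|C|/|B|}$ for each narrow one. For an invalid pass, put $M=0$. The readout can compute $M$: the exponent contributed by a set $W$ is the number of narrow vertices holding it, divided by $|W|$.

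Labels take $R+1+48b$ layers and attributes take one. Colors take $b$, stars one, the sets $W$ another $b$, and condition 1 one more. The total is $R+50b+4\le R+52b$.

**Step 4: Inverting the errors on small pieces.** On a small component, color refinement has stabilized by depth $b$, so colors determine stars. Each radius-$b$ ball is the whole component. Thus small components are always narrow and always satisfy condition 1. In particular, validity depends only on the large components.

For a small piece $C$, let $p_C$ be its expected factor under a uniform proper labeling:

$$p_C=\kappa_{CC}\,y_C+\sum_{|B|<|C|}\kappa_{CB}\,y_B^{|C|/|B|}.$$

The coefficients are probabilities summing to 1, and $1-\kappa_{CC}\le\gamma^{|C|}$ by (5).

Define an algebra homomorphism $\Psi$ as follows. For large $C$, set $\Psi y_C=y_C$. For small $C$, in increasing order of size, set

$$\Psi y_C=\kappa_{CC}^{-1}\Big(y_C-\sum_{|B|<|C|}\kappa_{CB}\,(\Psi y_B)^{|C|/|B|}\Big).$$

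Then $\Psi p_C=y_C$ for every small $C$. If $\|\Psi y_B\|\le2$ for all smaller pieces, then

$$\|\Psi y_C\|\le\frac{1+(2\gamma)^{|C|}}{1-\gamma^{|C|}}\le\frac{1+2\gamma}{1-\gamma}\le1+4\gamma\le2. \tag{7}$$

By induction, (7) holds for all small pieces. Since $M$ has degree at most $n$, we have $\|\Psi M\|\le(1+4\gamma)^n$.

**Step 5: The remaining bias.** Write $M=M_{\rm sm}M_{\rm lg}$, separating the factors of the small and large components of $L$, with $M_{\rm lg}=0$ on invalid passes. The variable $M_{\rm lg}$ depends only on the large components. Independence across components gives

$$\mathbb E\,\Psi M=\Big(\prod_{C\text{ small}}y_C\Big)\,\mathbb E\,\Psi M_{\rm lg}.$$

Outside $\mathcal X$, every radius-$b$ ball in a large component contains at least $b+1$ distinct colors. All large components are then wide, the pass is valid, and $\Psi M_{\rm lg}=\prod_{C\text{ large}}y_C$.

On $\mathcal X$, condition 2 shows that a valid pass has a nonempty set $\mathcal S$ of narrow large components. Each of them folds, and (7) gives $\|\Psi M_{\rm lg}\|\le\prod_{C\in\mathcal S}2^{|C|}$. Summing over the possible sets $\mathcal S$, and using (5) and independence,

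$$\mathbb E\big[\|\Psi M_{\rm lg}\|\,\mathbf 1_{\mathcal X}\big]\le\prod_{C\text{ large}}\big(1+(2\gamma)^{|C|}\big)-1\le e^{n(2\gamma)^b}-1\le2\cdot2^{-4b^2}.$$

Together with (6), this yields

$$\|\mathbb E\,\Psi M-M_G\|\le3\cdot2^{-4b^2}\le\gamma. \tag{8}$$

**Step 6: The readout.** Let $\varphi:\mathcal G(n,R)\to\mathbb R$. Define a linear functional $\Lambda_Z^\varphi$ on polynomials by assigning to each monomial the value of $\varphi$ on the assembled graph. Assign 0 if assembly does not give a member of $\mathcal G(n,R)$. Then $|\Lambda_Z^\varphi(p)|\le\|\varphi\|_\infty\|p\|$ and $\Lambda_Z^\varphi(M_G)=\varphi(G)$.

Let the network output $Y=\Lambda_Z^\varphi(\Psi M)$ on $\mathcal A$, and $Y=0$ otherwise. Averaging (8) over the hub labels shows that

$$\mathbb E\,Y(G)=a(G)\,\big((I+\mathcal E)\varphi\big)(G),$$

where $\mathcal E$ is a linear operator with $\|\mathcal E\|_{\infty\to\infty}\le\gamma$. Choose $\varphi=(I+\mathcal E)^{-1}(F/a)$. Then $\mathbb EY=F$ exactly. By (3) and Step 4,

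$$|Y|\le(1+4\gamma)^n(1-\gamma)^{-3n-1}\le e^{12\gamma n},$$

so $Y^2\le\exp(n2^{-b})$.

If $F$ takes values in $\{-1,1\}$, then $\operatorname{Var}Y=\mathbb EY^2-1$, and the variance bound follows. In general, $Y$ is linear in $F$, so $\operatorname{Var}Y(G)$ is convex in $F$. Its maximum over the cube $[-1,1]^{\mathcal G(n,R)}$ is attained at a vertex of the cube. ∎

### A.3 Proof of Theorem 2.2

**(a) Depth $\Omega(\sqrt{\log n})$ is necessary.** Let $k=\lfloor(n-4)/3\rfloor$. Start with a path on $k+1$ vertices, and attach leaves until all its vertices have degree 3. Subdivide each edge in any chosen subset of the $k$ path edges once. This gives at least $2^{k-1}$ non-isomorphic trees with at most $3k+4$ vertices. Every degree-3 vertex is a seed, so the trees lie in $\mathcal G(n,1)$.

For $T\ge1$, a radius-$T$ ball in such a tree has at most $6T$ vertices. There are $2^{O(T)}$ possible rooted balls with their types, and at most $6^{6T^2}$ choices of orderings in each. Hence at most $K=2^{CT^2}$ views occur, for an absolute constant $C$. The number of possible observations is at most $(n+1)^K$.

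For sufficiently small $c$ and $T\le c\sqrt{\log n}$, this is at most $(n+1)^{\sqrt n}<2^{k-1}$. The observation laws $P_G$ of the trees therefore satisfy a nontrivial relation $\sum_G\lambda_GP_G=0$. Every network then has $\sum_G\lambda_G\,\mathbb EY(G)=0$. Set $F(G)=\operatorname{sign}\lambda_G$ where $\lambda_G\neq0$, and $F=1$ elsewhere. A network with $F\cdot\mathbb EY>0$ everywhere would make this sum positive.

**(b) Depth $\Omega(R)$ is necessary.** Put $j=1+\min\{R,\lfloor(n-8)/6\rfloor\}$. Take two trees, each consisting of a center and three legs of $j$ vertices. Join the six tips by a perfect matching with either three edges or one edge between the trees. Both graphs have $6j+2\le n$ vertices. The first vertex on each leg is a seed, so both lie in $\mathcal G(n,R)$. Only the second has a bridge.

By induction on $t$, a vertex at position at least $t+1$ on a leg has the same depth-$t$ view as a vertex of a cycle. Thus all tips have this view at every depth $t\le j-1$. Every other vertex has the same neighbors in the two graphs. Giving those vertices the same orderings makes the observations equal for $T\le j-1$.

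**(c) The total variation bound.** Superscripts below lie in $\mathbb Z_2$. For $z\in\mathbb Z_2^m$, define $G_z$ as follows.

- Take vertices $w_i^\alpha$ for $0\le i\le m$, and $t_i^\beta$, $g_i^{\alpha\beta}$ for $1\le i\le m$.
- Join $g_i^{\alpha\beta}$ to $w_{i-1}^\alpha$, $t_i^\beta$ and $w_i^{\alpha+\beta}$.
- Attach one leaf to $w_0^0$ and one to $w_m^0$.
- Join each $t_i^\beta$ to six new vertices, its *rim*. The rim forms a hexagon if $\beta=z_i$, and two triangles otherwise.

This graph is connected, with $20m+4$ vertices and maximum degree 8. The rim vertices, the $g$-vertices, $w_0^0$ and $w_m^0$ are seeds. Hence $G_z\in\mathcal G(n,1)$.

The isomorphism class of $G_z$ depends only on the parity of $z$. Indeed, if $e$ has even weight, put $\sigma_i=e_1+\dots+e_i$. Shift the superscript of $w_i$ by $\sigma_i$, that of $t_i$ by $e_i$, and those of $g_i$ by $(\sigma_{i-1},e_i)$. This extends to an isomorphism $G_z\to G_{z+e}$.

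The two parities give different graphs. Delete all degree-8 vertices, and all neighbors of those degree-8 vertices that lie in a $K_4$. The two original leaves remain connected exactly when $z$ has even weight. Let $G$ and $G'$ be the even and odd graphs.

Index each rim by $\mathbb Z_3\times\mathbb Z_2$. The successor of $(j,\alpha)$ is $(j+1,\alpha)$ for $j=0,1$. The successor of $(2,\alpha)$ is $(0,\alpha+\varepsilon)$, where $\varepsilon=1$ gives the hexagon and $\varepsilon=0$ the triangles. An ordering at a rim vertex is a permutation of three roles: the $t$-vertex, the successor and the predecessor. Other vertices have neighbor sets that do not depend on $z$. All $G_z$ can therefore use the same random orderings.

Call a rim *blind* if, in each of the $T$ layers, $(j,0)$ and $(j,1)$ use the same permutation for every $j$. This has probability $6^{-3T}$, independently across rims. In a blind rim, induction shows that $(j,0)$ and $(j,1)$ always have equal views. Changing its $\varepsilon$ consequently changes no view in the graph.

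If both rims at index $i$ are blind, flipping $z_i$ preserves the observation and exchanges even and odd vectors. Choose $z$ uniformly within each parity class. Conditional on any orderings with such an index, the two observation laws agree. Therefore

$$d_{\rm TV}\big(O_T(G),O_T(G')\big)\le(1-6^{-6T})^m\le\exp(-m6^{-6T}).$$

At every depth the two graphs have a possible observation in common. WL colors are functions of views, so the graphs are WL-equivalent. ∎

### A.4 Proof of Theorem 2.3

With stored orderings, a rim is blind at all depths with probability $6^{-3}$. The preceding proof then gives the total variation bound.

For universality, we assign to each graph $G$ with at most $n$ vertices and a seed a number $\Phi(G)$ and a depth-$6n$ observation $o(G)$ that has positive probability under $G$. They will have the following property:

$$\text{if }G'\text{ can produce }o(G),\text{ then }G'\cong G\text{ or }\Phi(G')>\Phi(G). \tag{9}$$

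Ordered by $\Phi$, the matrix with entries $\Pr(O_{6n}(G')=o(G))$ is then triangular with positive diagonal. Hence every target is the expectation of a linear combination of the indicators of the observations $o(G)$.

**The number $\Phi$.** The *profile* of a vertex is its type together with the multiset of its neighbors' types. Fix total orders on types and on profiles. Let $A$ be the set of seeds of $G$ whose profile is least among its seeds.

Choose $r\in A$. If $\deg r=2$, call the vertices of $A\setminus\{r\}$ *silent*. If $\deg r\ge3$, no vertex is silent. All silent vertices have the same type, and each has two neighbors of different types. Each therefore has at most one silent neighbor. Suppressing the silent vertices gives a connected multigraph $G_r$, possibly with loops, whose edges have lengths in $\{1,2,3\}$.

Let $\Phi(G)$ be the maximum, over $r\in A$ and spanning trees of $G_r$ rooted at $r$, of the sum of the vertex levels. The *level* of a vertex is its number of tree edges from the root.

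In a maximizing tree, every non-loop edge of $G_r$ joins a vertex to one of its ancestors. Otherwise, some edge joins incomparable vertices $u,v$ with the level of $u$ at least that of $v$. Making $u$ the parent of $v$ would increase the sum.

**The observation $o(G)$.** Fix a maximizing root and tree, and choose the following orderings.

- A silent vertex lists its neighbors in increasing order of type.
- Every other non-root vertex first lists the neighbor on its tree edge toward its parent. It lists the rest in nondecreasing order of type.
- If the root has degree 2, it lists its neighbors in decreasing order of type. Otherwise, it lists them so that the types in positions $2,\dots,\deg r$ are not nondecreasing. This is possible because it is a seed.

Call a vertex of $A$ *marked* if its list has the property prescribed for the root. The root is the only marked vertex. Let $o(G)$ be the resulting observation.

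**Proof of (9).** Suppose some orderings of $G'$ produce $o(G)$. The depth-1 views show that $G'$ has the same least seed profile and exactly one marked vertex $r'$. They also show which vertices are silent with respect to $r'$.

Edges of the suppressed multigraph can be followed inside a view. On entering a silent vertex, leave by the neighbor whose type differs from that of the vertex just left. Following one edge uses at most three levels of the view.

Let each non-root vertex of $G'_{r'}$ point along the edge that begins with its first neighbor. In $G$, following pointers reaches the marked vertex in fewer than $n$ steps, and the number of steps can be read from the view. The multisets of views agree. So the pointers of $G'$ form a spanning tree with the same multiset of levels, and $\Phi(G')\ge\Phi(G)$.

Suppose equality holds. Then this tree is also maximizing, so in both multigraphs every non-loop edge leads from a vertex to an ancestor.

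Define the *record* of a vertex as its type together with the multiset of pairs (edge length, level of the other end) for its loops and its edges to ancestors. Define its *code* recursively as its record together with the multiset of its children's codes. An ancestor is determined by its level, and silent vertices have the type of the root. Hence the code of the root determines the graph.

It remains to read this code from the root's view. The loops at $v$ are its edges whose other end has the same level, and each is seen twice. The children of $v$ are its neighbors one level deeper. A child is seen once for each edge joining it to $v$, and this multiplicity is part of the child's record. Dividing by it recovers the multiset of children's codes.

This recursion descends at most $n-1$ edges, inspects one further edge, and follows at most $n-1$ pointers to find a level. Views of depth $3(2n-1)+1\le6n$ therefore suffice. The same procedure applies to both graphs, and their roots have equal views. Thus $G'\cong G$. ∎
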